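# Teaching all Boolean Circuits to Learners that Add One Gate per Mistake

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Balbach and Zeugmann's model of teaching, a learner changes its hypothesis only after a mistake, and only to a neighboring hypothesis. They left open what can be taught, and how much feedback helps, when the neighborhood is natural and the memory is limited.

We study these questions for Boolean circuits. A mind change appends a single AND or OR gate. The learner has to fit its last $m$ examples whenever one gate suffices for this, and is otherwise arbitrary. It is shown that a teacher with feedback can teach every function of circuit size $s$ in $n$ variables *exactly* to all such learners, with $O(s^3n^3)$ mind changes and $6sm$ examples, provided $m$ exceeds a polynomial in $s$ and $n$. Consequently, for learners that give priority to recent examples, teaching time and circuit size are polynomially related.

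Without feedback, exact teaching can require $2^n$ examples, although approximate teaching remains possible in polynomial time. If three gates may be appended at once, even a single variable requires $\Omega(2^n)$ examples. If all past examples count equally, some functions cannot be taught at all.

## 1. Introduction

A teacher who has to succeed with all consistent learners must rule out every wrong concept. This leads to the teaching dimension of Goldman and Kearns [5] and Shinohara and Miyano [14], which is exponential for expressive classes. A circuit with $n$ inputs can be changed at any single instance by $n$ further gates, so all $2^n$ instances have to be shown. One remedy is to design teacher and learner together, as Goldman and Mathias [6] do. Then precautions against collusion are needed.

Balbach and Zeugmann [1] kept the demand that all learners be taught, but allowed only local mind changes. They treated monomials, decision trees, and decision lists. As open directions they named natural neighborhoods and the role of feedback under limited memory. Later they studied limited memory for randomized learners [2]. Chen et al. [4] showed that feedback helps in teaching two geometric classes to learners with local preferences. Mansouri et al. [11] obtained general bounds for preferences constructed from the given class.

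For circuits, several results on approximate learning are known. Rivest and Sloan [13] teach one subconcept after the other, each with its own labels. Closest to our work is that of Trimbach and Littman [15], who use only the labels of the target. Their teacher holds one training session per gate and filters the examples by their agreement with that gate. Their learner processes each session as a batch. Malach and Shalev-Shwartz [10] learn tree-structured circuits whose gates are correlated with the target. Medvedev et al. [12] handle all circuits by encoding the target in the training distribution, from which a specially built learner decodes it.

In this paper we show that all circuits can be taught exactly, and in polynomial time, to *all* learners that append one gate per mistake and respect their recent examples. Examples arrive one at a time, the initial circuit is arbitrary, and ties are broken adversarially. To our knowledge this is the first such result for a natural neighborhood relation. No larger class can be taught in polynomial time, since the learner has to build a circuit for the target.

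The gate-by-gate selection of examples is the idea of [15]. The new difficulty is that our learners do not wait for the end of a session. Every counterexample makes them add a gate, usually not the intended one, and every added gate offers new ways to evade later counterexamples. If teaching one gate costs as many mind changes as the learner has gates, its circuit doubles each time. This danger is real: with three gates per mind change no teacher can prevent exponential growth.

For one gate we control the *width* of the learner's circuit, that is, the number of chains needed to cover its gates, viewed as sets. Up to a factor $O(n)$, teaching one gate to a learner of width $w$ costs $w$ mind changes but creates only $\sqrt w$ new chains. Hence the width stays polynomial.

Section 3 contains this result. Section 4 shows that feedback is needed for exactness but not for approximation. Section 5 examines the remaining assumptions.

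## 2. Preliminaries

We identify a Boolean function of $v_1,\dots,v_n$ with the set of instances in $\{0,1\}^n$ on which it is $1$. An *example* for the target $f$ is a pair $(x,f(x))$, and we simply say that the teacher presents $x$. A function is *right* on $x$ if it agrees with $f$ there. Logarithms are to base $2$.

A *circuit* is a non-empty list of *gates* $u\wedge u'$ or $u\vee u'$. The inputs $u,u'$ are literals or earlier gates and may be equal. The circuit computes the function of its last gate. Its *nodes* are its gates and the $2n$ literals. By $\mathrm{size}(f)$ we denote the least number of gates of a circuit for $f$. The *standard* initial circuit is $v_1\wedge\bar v_1$.

A *chain* is a family of nodes that is totally ordered by inclusion. The *width* of a circuit is the least number of chains covering its nodes.

The *$\nu_k$-neighbors* of a circuit are the circuit itself and all circuits obtained by appending at most $k$ gates.

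DEFINITION 1. *A* $(\nu_k,m)$-learner *with initial circuit $h_0$ is a function $L$ from finite sequences of examples to circuits such that $L(\emptyset)=h_0$ and for every sequence $\vec x$ and every example $z$:*

(1) *$L(\vec x\circ z)$ is a $\nu_k$-neighbor of $L(\vec x)$;*

(2) *if $L(\vec x)$ is consistent with $z$, then $L(\vec x\circ z)=L(\vec x)$;*

(3) *if $L(\vec x)$ is inconsistent with $z$ and has a neighbor consistent with the last $m$ examples of $\vec x\circ z$, then $L(\vec x\circ z)$ is such a neighbor.*

If there are fewer than $m$ examples, (3) refers to all of them.

In [1], condition (3) is replaced by the demand to choose a neighbor that errs on the fewest distinct examples received so far. A learner applying this rule to its last $m$ examples satisfies Definition 1. A learner may also keep all examples and count an error on the $i$-th one with weight $2^i$. Then it satisfies Definition 1 for every $m$. We call $L$ a *recency learner* if it is a $(\nu_1,m)$-learner for all $m$. Fact 9 will show that the rule of [1] cannot be kept unchanged.

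A circuit with $t$ nodes can be extended by one gate in at most $2t^2$ ways. So for $\nu_1$ the rules just mentioned take polynomial time per round.

DEFINITION 2. *A* teacher *knows $f$, $h_0$, and $m$ and presents one example per round. A teacher* with feedback *sees the learner's circuit after every round, whereas a teacher* without feedback *sees nothing. The* teaching time *is the maximum, over the learners considered, of the number of rounds until the hypothesis is right on all instances.*

It is useful to allow a non-empty set $X\subseteq\{0,1\}^n$ as the instance space. We fix a circuit $g_1,\dots,g_s$ for $f$, let $b$ be the number of nodes of $h_0$, and set
$$\ell=\lfloor\log|X|\rfloor+1,\qquad Q=3s\ell .$$

A *lesson* is a pair $(K,S)$ of disjoint subsets of $X$ such that $f$ is constant on $S$. A learner is *ready* for the lesson if its hypothesis is right on $K$ and some gate that can be appended is right on $K\cup S$. Such a gate remains available, since gates are never removed. The lesson is *completed* when the hypothesis is right on $K\cup S$.

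The next lemma divides teaching into lessons. It combines the selection of examples from [15] with the view of gates as rectangles, familiar from Karchmer and Wigderson [8].

LEMMA 1. *There is a sequence of at most $3s$ lessons, depending only on $X$ and $g_1,\dots,g_s$, with the following properties. A learner that has just completed the preceding lessons, in order, is ready for the next one. Only the first lesson has $K=\emptyset$, and the last one has $K\cup S=X$.*

*Proof.* Let $W(u)$ be the set of $x\in X$ on which $u$ is right. Say that $u$ *replaces* $g$ if $W(u)\supseteq W(g)$. This means $u\ge g$ on the positive instances and $u\le g$ on the negative ones. Since AND and OR are monotone, replacing both inputs of a gate yields a gate that replaces it.

We go through the gates $g_j$ in order. If $W(g_j)=\emptyset$, every node replaces $g_j$ and we skip it. Otherwise choose $p_j\in W(g_j)$. Let $A_j$ consist of the elements of $W(g_j)$ with label $f(p_j)$, and let $B_j=W(g_j)\setminus A_j$. With $p$ the previously chosen point, the lessons for $g_j$ are
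$$(\{p\},\{p_j\}),\qquad(\{p_j\},A_j\setminus\{p_j\}),\qquad(A_j,B_j).$$
The first is omitted if $p=p_j$, and it is $(\emptyset,\{p_j\})$ if there is no previous point.

Every $K$ is contained in the set $K\cup S$ of the preceding lesson. A constant or a literal is right on the first of the three lessons, and a constant on the second. Constants and literals can be computed by one gate. By induction, the learner has nodes replacing the inputs of $g_j$. So it can append a gate replacing $g_j$, and this gate is right on the third lesson. After that lesson the hypothesis itself replaces $g_j$. Finally, $W(g_s)=X$. ∎

Complementing all nodes exchanges AND with OR and preserves chains. Therefore it suffices to analyze lessons in which $S$ consists of positive instances.

## 3. Teaching With Feedback

We first show how to teach a single lesson without letting the width grow much.

LEMMA 2. *Let $2\log t+4\le\sqrt w$ and $m\ge 2t^2$. Suppose a $(\nu_1,m)$-learner is ready for a lesson from Lemma 1. There is a strategy with feedback that can be continued until the lesson is completed, as long as the learner's circuit has at most $t$ nodes and width at most $w$. At all times it has used at most $2m$ examples, and the learner has built at most $5w\ell$ new gates, which can be covered by at most $17\ell\sqrt w$ chains.*

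*Proof.* Let $S$ be positive. We write $h$ for the current hypothesis and $E=S\setminus h$ for its errors in $S$. A node is *old* if it was present at the beginning of the lesson, and *new* otherwise.

*Steps.* The teacher begins with a *review* of $m$ examples from $K$, repetitions allowed. This causes no mind change. If $K=\emptyset$, nothing has been taught before and the review is omitted. From now on the last $m$ examples all belong to $K\cup S$, so some neighbor is always consistent with them.

The rest of the lesson consists of *steps*. In a step with counterexample $x\in E$ the teacher does the following.

1. While some appendable gate errs on $K\cup(S\setminus E)$ but on no example given since the review, present an instance from $K\cup(S\setminus E)$ on which it errs.
2. Present $x$.

We claim that after each step the hypothesis is right on $K\cup(S\setminus E)\cup\{x\}$. Assume this for the earlier steps. Then part 1 causes no mind change. Every example since the review refutes a possible gate that no earlier one of these examples refuted. For $x$ this gate is $h\wedge h$. Hence there are at most $2t^2\le m$ such examples, and the next hypothesis is consistent with all of them. By part 1, this proves the claim. It also proves the bound $2m$.

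In particular, $E$ shrinks with every step, and so

$$\text{every new node is disjoint from the current set } E. \tag{1}$$

It remains to choose the counterexamples. We divide the steps into *epochs*. An epoch that begins with $|E|=e$ ends with the first step after which $|E|\le e/2$. There are at most $\ell$ epochs. Each consists of cleaning steps followed by regular steps.

*Cleaning steps.* Call a possible gate *dangerous* if both its inputs are old, it contains $S\setminus E$, and it misses more than $e/2$ elements of $S$. These elements lie in $E$, and $|E|\le e$. So if dangerous gates exist, some $x\in E$ is missed by at least half of them. The teacher makes a step with this $x$, after which the gates missing $x$ are no longer dangerous. No gate becomes dangerous during the epoch. As in the halving algorithm [9], there are at most $2\log t+2$ cleaning steps.

*Regular steps.* Now no gate is dangerous. Call a node $u$
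$$\textit{tiny}\ \text{ if }\ |u\cap E|\le \frac{|E|}{4w},\qquad \textit{small}\ \text{ if }\ |u\cap E|\le\frac{|E|}{8\sqrt w}.$$
For $x\in E$ let $F(x)$ be the set of all $y\in E$ such that some small node contains both $x$ and $y$. If the preceding step was a regular step of this epoch, let $x^-$, $E^-$, and $F^-$ denote the corresponding objects of that step. The teacher chooses $x\in E$ such that

(a) $x$ lies in no tiny node,

(b) $|F(x)|\le|E|/8$,

(c) $x\notin F^-(x^-)$, if $x^-$ is defined.

Such an $x$ exists. Cover the nodes by at most $w$ chains. The tiny nodes of a chain are contained in the largest of them, so (a) excludes at most $|E|/4$ elements. Let $U_c$ be the intersection of $E$ with the largest small node of chain $c$, and $U_c=\emptyset$ if there is none. Then
$$\sum_{x\in E}|F(x)|\le\sum_c|U_c|^2\le\frac{|E|^2}{64},$$
so (b) excludes at most $|E|/8$ elements. Since $x^-$ satisfied (b), condition (c) excludes at most $e/8<|E|/4$ elements.

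Consider a regular step that does not end the epoch, and let $g$ be the gate built. It contains $S\setminus E$ and misses more than $e/2$ elements of $S$. As it is not dangerous, it has a new input $h'$. We have $x\in g$, but $x\notin h'$ by (1). Therefore
$$g=h'\vee u\quad\text{with }x\in u,$$
and $u$ is old by (1). By (a), the step removes more than $|E|/(4w)>e/(8w)$ elements from $E$. The steps that do not end the epoch together remove fewer than $e/2$ elements. Thus an epoch has at most $(2\log t+2)+4w+1\le5w$ steps.

*Counting chains.* Consider a regular step that is neither the first regular step nor the last step of its epoch. If $h'$ is the gate built in the preceding step, then $g\supseteq h'$ continues the chain of that gate. Otherwise we call the step a *jump*.

In a jump, $h'$ was built before the preceding step, so $x^-\notin h'$ by (1). But $x^-\in g$. Hence the old node $u$ contains both $x^-$ and $x$. By (c), it was not small in the preceding step, that is,
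$$|u\cap E^-|>\frac{|E^-|}{8\sqrt w}>\frac{e}{16\sqrt w}.$$
All these elements are removed from $E^-$ by the jump and its preceding step. Each step belongs to at most two such pairs, and none of these steps ends the epoch. If there are $J$ jumps, then $J\cdot e/(16\sqrt w)<2\cdot e/2$, and so $J<16\sqrt w$.

We open a new chain at every cleaning step, at the first regular step, at every jump, and at the last step. This gives at most $2\log t+4+16\sqrt w\le17\sqrt w$ chains per epoch. ∎

The number of new chains is sublinear in $w$. Therefore one value of $w$ can serve for all lessons, and we obtain the main result.

THEOREM 3. *Let $f$ have a circuit with $s$ gates, and let $h_0$ be any circuit with $b$ nodes. Put*
$$w=\max\{(36Q)^2,\,2b\},\qquad t=6Qw .$$
*For every $m\ge2t^2$ there is a teacher with feedback that leads every $(\nu_1,m)$-learner from $h_0$ to a circuit that is right on all of $X$. It needs at most $6sm$ rounds and causes at most $t$ mind changes.*

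*Proof.* We have $w\ge108^2$ and $t\le w^{3/2}/6$. Hence $2\log t+4\le3\log w\le\sqrt w$. The teacher goes through the lessons of Lemma 1 with the strategy of Lemma 2. After every step performed, the number of nodes is at most $b+5Qw\le t$, and the width is at most
$$b+17Q\sqrt w\le\frac w2+\frac{17w}{36}<w .$$
So the next step can always be performed, and all lessons are completed. ∎

For $X=\{0,1\}^n$ and the standard initial circuit we have $t=O(s^3n^3)$. Conversely, a learner builds at most one gate per round. Choosing $m=2t^2$ gives the following characterization.

COROLLARY 4. *Let $\tau(f)$ be the least teaching time with feedback for $f$ on $\{0,1\}^n$, taken with respect to all recency learners that start from the standard circuit. Then*
$$\mathrm{size}(f)-1\le\tau(f)=O(\mathrm{size}(f)^7n^6).$$
*In particular, a family of Boolean functions has polynomial teaching time iff it has circuits of polynomial size.*

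In contrast, if pseudorandom functions exist, no polynomial time learner can identify circuits on its own, even with membership queries [7].

The teacher's computation takes time polynomial in $|X|$ and $m$. On the full cube it cannot be made polynomial in $n$ and $s$ unless $\mathrm P=\mathrm{NP}$. Indeed, starting from the standard circuit, any teacher has to present a satisfying assignment if the target has one.

## 4. Teaching Without Feedback

For exact teaching, feedback makes the difference between polynomial and exponential time. In the lower bounds we describe learners only on examples for the target. On other sequences they may act in any admissible way.

THEOREM 5. *For every $f$ on $\{0,1\}^n$ there is an initial circuit with $\mathrm{size}(f)+2n+1$ gates from which teaching $f$ without feedback takes at least $2^{n-1}$ rounds. From the standard circuit, teaching the constant $1$ without feedback takes $2^n$ rounds. Both bounds hold for recency learners, and hence for every $m$.*

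*Proof.* By duality we may assume $|f|\ge2^{n-1}$. The initial circuit consists of a smallest circuit for $f$, the gates $f\wedge a$ for all literals $a$, and finally $v_1\wedge\bar v_1$.

For $z\in f$ we define a learner $L_z$. On a counterexample $x\ne z$ it chooses a literal $a$ that is true on $x$ and false on $z$. It then appends the OR of its hypothesis and the node $f\wedge a$. On the counterexample $z$ it appends $f\wedge f$.

The hypothesis is always a subset of $f$ that contains all positive examples received. So it is consistent with all examples. It misses $z$ until $z$ is presented. A teacher without feedback gives the same sequence to all $L_z$, and must therefore present every $z\in f$.

If $f$ is the constant $1$, the literals themselves serve as the nodes $f\wedge a$. ∎

Randomization does not remove this bound. Some $z\in f$ occurs among the first $T$ examples with probability at most $T/|f|$.

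However, a randomized teacher can keep the number of *mind changes* small without seeing the learner. The proof of Lemma 2 does not apply here, since the teacher can no longer make the error sets shrink monotonically.

THEOREM 6. *Let $m\ge|X|$ and $0<\delta<1$. There is a randomized teacher without feedback that makes every $(\nu_1,m)$-learner right on $X$ within $6sm$ rounds. For each such learner, with probability at least $1-\delta$, the final circuit has $O(b^2+(s\ell/\delta)^8)$ nodes.*

*Proof.* For each lesson $(K,S)$ of Lemma 1, the teacher gives a review of $m$ examples from $K$ that ends with a list of all of $K$. The review is omitted if $K=\emptyset$. Then it presents $S$ in uniformly random order. As $m\ge|K|+|S|$, the hypothesis is always right on $K$ and on the part of $S$ presented so far. So every lesson is completed within $2m$ rounds.

To bound the size, let $c$ be a large absolute constant and set
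$$w=c\cdot\max\{b,(Q/\delta)^4\},\qquad t=w^2,\qquad \rho=\tfrac14w^{-2/3},\qquad\lambda=4\log t .$$
Then $w\rho\ge1$ and $20w^2\rho^3<1/2$. For the analysis we stop the process as soon as there are more than $t$ nodes or the width exceeds $w$.

Fix a lesson with positive $S$. We generate the random order from an infinite sequence of independent uniform *draws* from $S$, of which the learner sees only the first occurrences. Write $E(u)=S\setminus u$ and $e(u)=|E(u)|$.

*Candidates and phases.* Every gate that can be appended at the beginning of the lesson is a *candidate*. Whenever a gate $h$ is built, the gates $h\vee u$ with $u$ older than $h$ become candidates, too. We call them the *children* of $h$. A candidate is *alive* if it contains all draws so far.

Every gate built is a living candidate. Indeed, at that moment each gate built earlier in the lesson has missed a draw. So a consistent gate having such an input is the OR of two different nodes, and it is a child of the younger one.

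Let $\Phi$ be the largest value of $e$ among the living candidates. A child of $h$ has at most $e(h)$ errors, so $\Phi$ never increases. A *phase* begins with some value $\Phi=\varphi>0$ and ends when $\Phi\le(1-\rho)\varphi$. A mind change is assigned to the phase in force after its counterexample has been drawn. There are at most $1+\ln|X|/\rho$ phases, and at most one mind change with $\Phi=0$. Counting the latter as a phase, we have at most $\ell/\rho$ phases per lesson.

Fix a phase with $\varphi>0$. Call a gate $g$ *high* if $e(g)>(1-\rho)\varphi$, and *low* otherwise. Between rounds, the current hypothesis $h$ satisfies $e(h)\le\varphi$. Hence, for every high $g$,

$$\text{the next draw in }E(g)\cup E(h)\text{ lies in }E(g)\text{ with probability at least }1/3. \tag{2}$$

So a high candidate survives $j$ further counterexamples with probability at most $(2/3)^j$. Consider the high candidates alive at any given moment. Conditioned on the past, the expected number of mind changes made before all of them have died is at most

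$$1+\sum_{j\ge1}\min\{1,\,2t^2(2/3)^j\}\le\lambda . \tag{3}$$

The first summand accounts for a mind change that is just due.

Below we sum conditional bounds over a random number of gates or blocks of gates. This is legitimate, since their number is at most $t$, and the existence of the $k$-th one is decided before the draws to which its bound refers.

*High gates.* The high gates built in the phase form a forest under the child relation. Let it have $N$ vertices and $C$ leaves. It can be partitioned into $C$ downward paths, each of which is a chain. The parent of a high gate is high. So every root was already a living candidate when the phase began. By (3), the expected number of roots is at most $\lambda$.

For a vertex $h$, call the later draws that fall into $E(h)$ its *misses*. They are independent and uniform in $E(h)$. Let $R(h)$ be the largest $j$ such that the first $j$ misses lie in a single node $u$ that is older than $h$ and satisfies $|u\cap E(h)|\le\rho\, e(h)$. If there is no such $j$, let $R(h)=0$. Taking the largest such node from each of at most $w$ chains gives
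$$\Pr[R(h)\ge j]\le w\rho^j .$$

If a child $h\vee u$ is high, then $|u\cap E(h)|<e(h)-(1-\rho)\varphi\le\rho\,e(h)$. When the $j$-th high child is built, $h$ has had at least $j$ misses, namely the counterexamples to $h$ and to the $j-1$ earlier children. All misses so far lie in $u$. Thus $h$ has at most $R(h)$ children in the forest.

The number of leaves equals the number of roots plus the number of children that are not first children. Since $\sum_{j\ge2}w\rho^j\le2w\rho^2$, we get

$$\mathbb E\,C\le\lambda+2w\rho^2\,\mathbb E\,N. \tag{4}$$

Call $h$ *fast* if its first miss lies in no older node $u$ with $|u\cap E(h)|\le e(h)/(2w)$. By the chain cover, this has probability at least $1/2$. Every child of a fast vertex has at least $\varphi/(4w)$ fewer errors than its parent. The values of $e$ in the forest lie in an interval of length $\rho\varphi$. So a path contains at most $4w\rho+1\le5w\rho$ fast vertices, and

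$$\mathbb E\,N\le10w\rho\,\mathbb E\,C. \tag{5}$$

From (4) and (5) we obtain $\mathbb E\,C\le2\lambda$ and $\mathbb E\,N\le20w\rho\lambda$. The expected number of vertices with $R(h)\ge2$ is at most $w\rho^2\,\mathbb E\,N\le\lambda$.

*Low gates.* Divide the low gates built in the phase into maximal blocks of consecutive ones. A low gate creates no high candidate, yet some high candidate is alive throughout the phase. By (3), each block has conditional expected length at most $\lambda$.

Every block, except possibly the first, directly follows a vertex $h$ of the forest. When the first gate $g$ of the block is built, $h$ has had one miss. By (2), with probability at least $1/3$ its second miss occurs no later than the counterexample to $g$. In that case any high child of $h$ must contain two misses. So $h$ is a leaf or $R(h)\ge2$.

The expected number of blocks is therefore at most $1+3(2\lambda+\lambda)\le10\lambda$. The expected number of low gates is at most $10\lambda^2$.

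*Summing up.* We give each low gate its own chain. In expectation a phase then adds at most $11\lambda^2$ chains and $11w\rho\lambda^2$ gates. There are at most $Q/\rho$ phases in all. So the expected totals are at most $44\lambda^2Qw^{2/3}$ chains and $11\lambda^2Qw$ gates.

The process is stopped only if more than $w/2$ chains or more than $w^2/2$ gates have been added. By Markov's inequality and $Q\le\delta w^{1/4}$, this has probability at most
$$88\lambda^2Qw^{-1/3}+22\lambda^2Qw^{-1}\le110\,\lambda^2w^{-1/12}\,\delta .$$
Since $\lambda=8\log w$, this is at most $\delta$ if $c$ is large enough. ∎

The size bound is polylogarithmic in $|X|$. So the learner is prevented from memorizing $X$, and Occam's razor [3] applies.

COROLLARY 7. *There is a bound $M$, polynomial in $n,s,b,1/\varepsilon,1/\delta$, such that the following holds for every distribution $D$ on $\{0,1\}^n$ and every $m\ge M$. Given a circuit for $f$ and $M$ independent instances from $D$, a randomized teacher without feedback leads each $(\nu_1,m)$-learner to error at most $\varepsilon$ under $D$ with probability at least $1-\delta$. It uses at most $6sm$ rounds and runs in time polynomial in $n$, $s$, and $m$.*

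*Proof.* Apply Theorem 6 with $\delta/2$ to the set $X$ of sampled instances. The final hypothesis is right on $X$. With probability at least $1-\delta/2$ it has at most $t$ nodes, where $t$ is polynomial in $s,b,\log M,1/\delta$.

At most $(2t^2)^t$ functions have such circuits. The probability that one of them has error above $\varepsilon$ and is right on $X$ is at most $(2t^2)^te^{-\varepsilon M}$. For a suitable polynomial $M$ this is at most $\delta/2$. The lessons are computed by evaluating the given circuit on $X$. ∎

## 5. Comparison with Other Learners

We now vary the assumptions of Theorem 3 about the learner. All statements in this section concern teachers with feedback and $X=\{0,1\}^n$.

First, a slightly larger neighborhood lets the learner use its own mistakes to build a lookup table.

FACT 8. *Let $n\ge131$ be odd. There is a learner that starts from the standard circuit, is a $(\nu_3,m)$-learner for all $m$, and needs at least $2^{n-130}$ counterexamples to reach the target $v_1$, whatever the teacher does.*

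*Proof.* Let $n=2r+129$. Name the variables other than $v_1$ as $a_1,\dots,a_{128}$, $y_1,\dots,y_r$, and $z_1,\dots,z_r$.

The learner works through a fixed list of gates, arranged in levels $j=1,\dots,r$. Level $j$ computes all $v_1\wedge Y$, where $Y$ is a minterm of $y_1,\dots,y_j$, and all minterms $Z$ of $z_1,\dots,z_j$. Each needs one gate, given the previous level. So the first $j$ levels have fewer than $2^{j+2}$ gates.

On its $i$-th counterexample $x$, the learner appends the next gate of the list, if there is one. Then it appends a gate $q_i$ with $x\in q_i\subseteq v_1$, and finally the OR of $q_i$ and its previous hypothesis. Thus all counterexamples are positive, and the hypothesis is always consistent with all examples.

For $i\le128$, let $q_i$ be the AND of $v_1$ and the literal of $a_i$ that is true on $x$. After these mind changes, the errors form a subcube $U$ in which exactly the variables $y$ and $z$ are free.

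For $i>128$, level $j=\min\{r,\lfloor\log i\rfloor-2\}$ is complete. Let $q_i=(v_1\wedge Y)\wedge Z$, with the minterms of level $j$ that are true on $x$. This gate covers a fraction $4^{-j}\le4^{-r}+64/i^2$ of $U$. Since $\sum_{i>128}64/i^2<1/2$, at least $4^r/2=2^{n-130}$ mind changes are needed to cover $U$. ∎

Next, the priority of recent examples cannot be dropped.

FACT 9. *Consider the learners of [1] for $\nu_1$, which on a counterexample choose a neighbor that errs on the fewest distinct examples received so far. The concept $f=\{00,11\}$ cannot be taught to all of them from the standard circuit.*

*Proof.* By symmetry, let $11$ be the first positive example. On it the learner appends $v_1\wedge v_2$. As long as at most three distinct examples have been given, it stays consistent as follows. If it has seen both positive examples and no negative one, it uses $v_1\vee\bar v_1$. If it has seen both positive examples and one negative one, it uses the clause that is false only on the latter. At most one such clause is built.

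When the fourth example arrives, the hypothesis has exactly one error. No node is a subset of $f$ containing $00$, so $f$ is not the OR of two nodes. All nodes containing $f$ share a negative instance, so $f$ is not the AND of two nodes. Hence no neighbor is better, and the learner may keep its hypothesis forever. ∎

Finally, a theorem for arbitrary initial circuits needs a lower bound on $m$ that grows with their size.

FACT 10. *Let $n\ge2$ and $m<2^n$. For every $f$ there is an initial circuit with at most $\mathrm{size}(f)+(m+1)n$ gates from which some $(\nu_1,m)$-learner never reaches $f$.*

*Proof.* Choose distinct instances $z_0,\dots,z_m$. Extend a smallest circuit for $f$ by nodes $u_0,\dots,u_m$, where $u_i$ differs from $f$ exactly on $z_i$ and $u_m$ is the last gate. Each $u_i$ needs at most $n$ gates. On a counterexample the learner appends $u_i\wedge u_i$ for some $z_i$ that is not among the last $m$ examples. ∎

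## 6. Conclusion and Further Research

Learners that append one gate per mistake and favor recent examples can be taught in polynomial time exactly those functions that have small circuits. They need no agreement with the teacher on a code or on the division into lessons. For these learners, feedback reduces the time for exact teaching from exponential to polynomial, and approximate teaching is possible without it. Allowing larger mind changes can make teaching exponentially slower.

Our exponents are large, and we do not know whether a nearly linear number of mind changes suffices. The case of two gates per mind change lies between Theorem 3 and Fact 8 and is open. So is the case of XOR gates, for which consecutive hypotheses need not form chains.

Two questions concern memory. Fact 10 uses a prepared initial circuit, and a much smaller $m$ might suffice from the standard one. Fact 9 counts repeated examples only once. If repetitions are counted, the teacher can outweigh old examples, but it is not clear whether polynomially many rounds are enough for this.
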